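\documentclass[12pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{On the geometry of density testing and posterior consistency:\\ sharp rates from the area of passing sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how many observations are needed to distinguish a density $g$ from densities that lie at total variation distance at least $\eps$ and pass from below to above $g$ on a set of area at most $L$. No smoothness is assumed. We construct tests for every bounded $g$ on the unit cube. For uniform $g$, small $\eps$ and large $L$, we prove them optimal up to constants, jointly in $\eps$, $L$ and the type II error. For fixed $L$ and fixed error probabilities, the smallest detectable distance is then of order $n^{-1/2}$ on the line, $(\log n/n)^{1/2}$ in the plane, and $n^{-2/(d+2)}$ in dimension $d\geq3$. The planar rate is smaller than the Leighton--Shor matching rate $(\log n)^{3/4}n^{-1/2}$ and is attained with the help of a multiplicative cascade. These tests give posterior contraction from prior mass and passing area alone, at rates that are sharp over sequences of priors. In particular, for any density $g$ on $\RR^d$ in the Kullback--Leibler support of any prior, the densities at a fixed distance from $g$ with passing area $O(n^{1/d})$ have posterior mass tending to zero in probability. The order $n^{1/d}$ cannot be improved in general.
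\end{abstract}

\section{Introduction}\label{sec:intro}

A sequence of densities can converge weakly to a density $g$ without converging in total variation, but only by oscillating around $g$. On the line, this means that the number of crossings diverges \citep{bfw2025}. \citet{bw2026} showed that in $\RR^d$ the right quantity is not a count. It is the $(d-1)$-dimensional measure of the \emph{passing sets}, which approximate the surface on which a density goes from below to above $g$.

Their motivation was Bayesian. By the theorem of \citet{schwartz1965}, a Kullback--Leibler support condition makes the posterior weakly consistent, so that oscillations are the only obstacle to consistency in total variation. They left the statistical consequences of their result for future work. The natural question is quantitative: \emph{how much must a density oscillate around the truth in order to hide from $n$ observations?} An answer says when a bound on the passing sets can replace the entropy conditions of Bayesian asymptotics. It also extends to several dimensions the theory of goodness-of-fit testing under a bounded number of crossings \citep{dkn2015}.

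In this article we answer the question up to constants, in every dimension. Let $\Lambda(f,g)$ be the average area of the passing sets close to the region where $f$ exceeds $g$ (Definition~\ref{def:area}), and put
\[
\cF_g(\eps,L):=\{f: d_{TV}(F,G)\geq\eps,\ \Lambda(f,g)\leq L\}.
\]
This class restricts only the sign of $f-g$. Its members may be unbounded and arbitrarily rough, and it need not be totally bounded. With $J:=\log(1/\eps)$, define
\begin{equation}\label{eq:N}
N(\eps,L,D):=\frac1{\eps^2}\times
\begin{cases}
D+\sqrt{LD}, & d=1,\\[2pt]
D+\min\bigl\{L\sqrt D\,J^{3/2},\ L^2J\bigr\}, & d=2,\\[2pt]
D+L^{d/2}\sqrt D\,\eps^{1-d/2}, & d\geq3.
\end{cases}
\end{equation}
Theorem~\ref{thm:test} shows that, for bounded $g$ on the unit cube, a constant multiple of $N(\eps,L,D)$ observations suffices to test $g$ against $\cF_g(\eps,L)$ with type II error $e^{-D}$. For uniform $g$, small $\eps$ and large $L$, this order is also necessary. Theorem~\ref{thm:post} shows that the same function governs posterior distributions, with $e^{-D}$ now the prior mass near $g$. Theorem~\ref{thm:schwartz} treats arbitrary densities on $\RR^d$. Under Kullback--Leibler support, a posterior can be inconsistent only through densities whose passing area is of larger order than $n^{1/d}$, and no better bound holds for all priors.

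The plane is the critical case and takes most of the work. Take $L$ and $D$ fixed. Comparing the empirical measure with $G$ on enlarged sets detects distances of order $(\log n)^{3/4}n^{-1/2}$, by the matching theorem of \citet{ls1989}. The multiscale chi-square statistics that are optimal in all other dimensions give us the same exponent $3/4$. Nevertheless, the true exponent is $1/2$. The gain comes from the fact that a curve is connected, so that the squares in which it carries signal at successive scales form a tree. We exploit this with the likelihood ratio of a random tree, chosen so that two independent copies intersect in a critical branching process. The matching lower bound hides a rough random curve, and uses the Hilbert transform to turn the overlap of two alternatives into the local time of a Gaussian process.

Section~\ref{sec:prelim} gives the definitions and the tools that we quote. Section~\ref{sec:earlier} discusses earlier work. Section~\ref{sec:main} states and proves the main results, except for the least favourable examples, which are constructed in Section~\ref{sec:examples}. Section~\ref{sec:conclusion} concludes.

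\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

Let $\Omega:=[0,1]^d$ and let $\lambda_d$ be Lebesgue measure. Densities are written $f,g,u$ and their distributions $F,G,U$. We write $d_{TV}(F,G)=\frac12\|f-g\|_1$ and $\KL(g,f)=\int g\log(g/f)$. For a set $A$, $d_A$ is the distance function to $A$ and $A^t:=\{d_A<t\}$. The perimeter of $B$ is $\Per(B)$.

Throughout, $0<\eps\leq1/2$, $L\geq1$ and $D\geq2$. Unless stated otherwise, the constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $d$ and on the density bound $M$ of Theorem~\ref{thm:test}. Tests may be randomized. Prior and posterior probabilities of sets defined through $\Lambda$ are outer probabilities.

\subsection{Passing area}

Let $A$ be a closed set with $F(A)-G(A)=d_{TV}(F,G)$. The passing sets of \citet{bw2026} are $P_s(f,g):=\{d_A=s\}$, $s>0$. With $\mathcal H^{d-1}$ normalized to agree with surface area, the coarea formula gives
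\[
\frac{\lambda_d(A^t\setminus A)}{t}=\frac1t\int_0^t\mathcal H^{d-1}\bigl(P_s(f,g)\bigr)\,ds .
\]

\begin{definition}\label{def:area}
For $F\neq G$, the \emph{passing area} $\Lambda(f,g)$ is the infimum of the numbers $L>0$ for which some closed set $A$ with $F(A)-G(A)=d_{TV}(F,G)$ satisfies
\[
\lambda_d(A^t\setminus A)\leq Lt\qquad\text{for all }0<t\leq d_{TV}(F,G)/L .
\]
We set $\inf\emptyset=\infty$ and $\Lambda(g,g)=0$.
\end{definition}

Thus $\Lambda(f,g)>L$ implies that, for every such $A$, some passing set $P_s(f,g)$ with $s<1/L$ has area greater than $L$. If $d=1$ and $A$ is a union of $k$ intervals, then $\Lambda\leq2k$. Our testing result also holds with the perimeter of $\{f>g\}$ in place of $\Lambda$, provided that $f$ is bounded (Remark~\ref{rem:perimeter}).

\subsection{Probabilistic tools}

Besides the inequalities of Hoeffding, Bernstein and Khintchine, we use the following facts.

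\begin{enumerate}
\item[(F1)] Uniformity on $k$ points can be tested against total variation distance $\eps$, with both error probabilities at most $\delta\leq1/3$, from $C(\sqrt{k\log(1/\delta)}+\log(1/\delta))/\eps^2$ observations \citep[Theorem~3]{dgpp2018}.
\item[(F2)] Multinomial counts $\nu_i$ are negatively associated \citep{jp1983}. Hence $\EE\prod_i\psi_i(\nu_i)\leq\prod_i\EE\psi_i(\nu_i)$ for non-negative non-increasing functions $\psi_i$.
\item[(F3)] If $q\geq2$ and $\EE[Y\mid X]=0$, then $\|X+Y\|_q^2\leq\|X\|_q^2+(q-1)\|Y\|_q^2$ \citep{rio2009}. By induction on the number of variables, independent centred $\omega_i$ with $(q-1)\|\omega_i\|_q^2\leq C_q$ satisfy
$\|\sum_S\alpha_S\prod_{i\in S}\omega_i\|_q^2\leq\sum_S\alpha_S^2C_q^{|S|}$.
\item[(F4)] If $R\geq0$, $\EE R\leq1$ and $\EE(-\log R)\leq k$, then $\PP(R<e^{-x})\leq5k/x$ for $x\geq1/2$. This is Markov's inequality for the non-negative variable $R-1-\log R$.
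\item[(F5)] Let $S$ be a sum of $m\geq2$ independent signs with mean $\delta$, and let $\omega:=S^2/m-1$. Then $\omega\geq-1$, $\EE\omega=(m-1)\delta^2$ and $\Var\omega\leq2+4\EE\omega$. The law of $\omega$ is stochastically increasing in $|\delta|$, because the likelihood ratio of $|S|$ against $\delta=0$ is proportional to $\cosh(|S|\operatorname{artanh}\delta)$.
\end{enumerate}

\section{From counting crossings to measuring them}\label{sec:earlier}

\subsection{The one-dimensional case}

\citet{dkn2015} proved that identity testing on the line takes order $\sqrt k/\eps^2$ observations, at constant error probability, when $f-g$ changes sign at most $k$ times. The dependence on the error probability for distributions on $k$ points is due to \citet{dgpp2018}. The first line of \eqref{eq:N} has the form that these two results suggest, and we include it for completeness.

\subsection{The multi-dimensional case}

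The multivariate extensions of \citet{dkp2019} and \citet{dkl2023} replace intervals by axis-parallel rectangles. The latter authors ask for other multivariate notions that lead to optimal tests in total variation. The passing area is one such notion, and it allows curved boundaries.

The closest statistical work known to us is that of \citet{gbt2024}. They separate two distributions in the norm dual to bounded variation and find the rate $(\log n/n)^{1/d}$ for $d\geq3$, with a logarithmic gap when $d=2$. That norm is sensitive to a single small bump, so their problem and its rates differ from ours. Deterministic inequalities between transport distances and the size of the set where a function changes sign appear in \citet{ss2020} and \citet{cmo2020}.

On the Bayesian side, the classical route to strong consistency bounds the entropy of a sieve \citep{bsw1999,ggr1999}. \citet{bw2026b} instead use sieves selected by the posterior, on which the likelihood ratio is controlled. Our passage from tests to posteriors is the standard one \citep{schwartz1965,ggv2000}; what is new is the tests and their optimality. The order $n^{1/d}$ in Theorem~\ref{thm:schwartz} is the area of a grid with $n$ cells, in agreement with the study of exponentially powerful tests by \citet{barron1989}.

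Several ingredients of the proofs have precedents. The reduction to a uniform null is in the spirit of \citet{goldreich2016}, and the lower bounds use the mixture method of \citet{is2003}. Averaged likelihood ratios are used to detect paths in graphs by \citet{achz2008}. The sizing of sets by percolation on trees goes back to \citet{lyons1992}. Our local time estimate follows the local nondeterminism method of \citet{berman1973}, applied to a log-correlated field of the type constructed by \citet{bm2003}.

\section{Main results}\label{sec:main}

\begin{theorem}\label{thm:test}
\begin{enumerate}
\item[(a)] Let $M\geq1$ and let $g\leq M$ be a density supported on $\Omega$. There is $C=C(d,M)$ such that, whenever $n\geq CN(\eps,L,D)$, some test $\phi$ based on $n$ observations satisfies
\begin{equation}\label{eq:errors}
G^n\phi\leq\tfrac14,\qquad\sup_{f\in\cF_g(\eps,L)}F^n(1-\phi)\leq e^{-D}.
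\end{equation}
The same holds for an arbitrary density $g$ on $\RR^d$, with $C$ depending on $g$ and $\eps$ but not on $L$ or $D$.
\item[(b)] Let $g=1_\Omega$. There are $c,\eps_0,L_0>0$, depending only on $d$, such that no test satisfies \eqref{eq:errors} if $\eps\leq\eps_0$, $L\geq L_0$ and $n\leq cN(\eps,L,D)$.
\end{enumerate}
\end{theorem}

Part (b) follows from the next proposition, which is proved in Section~\ref{sec:examples}.

\begin{proposition}\label{prop:hide}
Let $g=1_\Omega$. There are $\eps_0,L_0$ depending only on $d$, and for each $\alpha\in(0,1)$ a constant $c_\alpha>0$, with the following property. If $\eps\leq\eps_0$, $L\geq L_0$ and $n\leq c_\alpha N(\eps,L,D)$, then there is a prior $\Pi^*$ on densities $f\leq2\cdot1_\Omega$ in $\cF_g(\eps,L)$ such that $R:=\int\prod_{k\leq n}f(X_k)\,\Pi^*(df)$ satisfies
\[
G^n\bigl(R\geq e^{-D/2}\bigr)\geq1-\alpha .
\]
\end{proposition}

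Indeed, take $\alpha=1/4$. A test of level $1/4$ has average type II error $G^n[(1-\phi)R]\geq\frac12e^{-D/2}>e^{-D}$ under $\Pi^*$.

The next three subsections prove part (a). The test rejects when any of at most five component tests does, and each component has level $1/20$. The components do not depend on $f$. We say that $f$ is \emph{detected} if some component has type II error at most $e^{-D}$ at $f$. We shall assume that some $f\in\cF_g(\eps,L)$ is not detected and reach a contradiction.

\subsection{Reduction to the uniform distribution}

It is enough to assume that there is a set $E\subseteq\Omega$ with $g\leq M$ on $E$ and $G(E^c)\leq\eps/16$. An arbitrary $g$ satisfies this after a translation and a contraction by a factor $\varrho\geq1$, with $\varrho$ and $M$ depending on $g$ and $\eps$. The contraction multiplies $\Lambda$ by at most $\varrho$.

The first component test counts the observations outside $E$. By Hoeffding's inequality and $n\geq CD/\eps^2$, it detects every $f$ with $F(E^c)>\eps/8$.

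\begin{lemma}\label{lem:reduce}
There are a power of two $h\asymp\eps/L$, with $h\leq\eps/(16L)$, and a Markov kernel that maps $g$ to $1_\Omega$ and has the following property. Let $f\in\cF_g(\eps,L)$ satisfy $F(E^c)\leq\eps/8$, and put $\kappa:=d_{TV}(F,G)/\eps\geq1$. Then $f$ is mapped to a density $u\geq1/4$ on $\Omega$, and some union $B\subseteq\Omega$ of dyadic cubes of side $h$ satisfies
\begin{equation}\label{eq:B}
\Per(B)\lesssim L,\qquad\int_B(u-1)\gtrsim\kappa\eps,\qquad\int_\Omega|u-1|\leq2\kappa\eps .
\end{equation}
\end{lemma}

\begin{proof}
Keep an observation $X$ with probability $1_E(X)/(2M)$. Otherwise replace it by a draw from the density $r$ on $\Omega$ proportional to $1-g1_E/(2M)$. The output density $u$ is at least $r/2\geq1/4$, and
\[
u-1=\frac{(f-g)1_E+(G(E)-F(E))\,r}{2M}.
\]
The last inequality in \eqref{eq:B} holds because Markov kernels contract total variation.

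Choose $A$ as in Definition~\ref{def:area} for the constant $2L$, and put $t:=\eps/(4ML)$, so that $\lambda_d(A^t\setminus A)\leq2Lt=\eps/(2M)$. Let $h$ be the largest power of two not exceeding $t/(4\sqrt d)$. Let $B$ be the union of the dyadic cubes of side $h$ in $\Omega$ whose centres are within $t/2$ of $A$. Then $A\cap\Omega\subseteq B\subseteq A^t$. A cube of $\Omega$ outside $B$ that shares a face with $B$ is contained in $A^t\setminus A$. There are at most $2Lt/h^d\lesssim Lh^{1-d}$ such cubes, so $\Per(B)\lesssim L$. Finally,
\[
(F-G)(B\cap E)\geq F(A)-F(E^c)-G(A)-M\lambda_d(A^t\setminus A)\geq\kappa\eps-\tfrac58\eps ,
\]
and $|G(E)-F(E)|\leq\eps/8$. Hence $\int_B(u-1)\geq\kappa\eps/(8M)$.
\end{proof}

From now on the observations have density $u$, and the null hypothesis is $u=1$. Halve $\Omega$ repeatedly, cycling through the coordinates. Generation $i$ consists of $2^i$ boxes $I$ of volume $|I|=2^{-i}$, with sides comparable to $h_I=h_i:=2^{-i/d}$. The halves of $I$ are $I_0$ and $I_1$. Put
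\[
i_0:=d\lceil\log_2L\rceil,\qquad i_1:=d\log_2(1/h),\qquad a_i:=Lh_i .
\]
Then $i_1-i_0\asymp J$, and $\eps\lesssim a_i\leq1$ for $i_0\leq i\leq i_1$. With $\beta_I:=\lambda_d(B\cap I)/|I|$, let
\[
\delta_I:=\frac{U(I_0)-U(I_1)}{U(I)},\qquad\Delta_I:=\frac{\beta_{I_0}-\beta_{I_1}}2 .
\]
Telescoping over generations gives
\[
\int_B(u-1)=\sum_{I\text{ in gen.\ }i_0}\beta_I\,(U(I)-|I|)+\sum_{i=i_0}^{i_1-1}\ \sum_{I\text{ in gen.\ }i}U(I)\,\delta_I\Delta_I .
\]
The second component test is that of (F1) on the boxes of generation $i_0$. It requires order $(\sqrt{L^dD}+D)/\eps^2\lesssim N$ observations, and it detects $f$ if the first sum is at least half of the total. Therefore an undetected $f$ satisfies
\begin{equation}\label{eq:signal}
\kappa\eps\lesssim\sum_{i=i_0}^{i_1-1}\Sigma_i,\qquad\Sigma_i:=\sum_{I\text{ in gen.\ }i}U(I)\,|\delta_I\Delta_I| .
\end{equation}
The Poincar\'e inequality for functions of bounded variation \citep[Chapter~5]{eg2015} bounds $|I||\Delta_I|$ by $Ch_i$ times the perimeter of $B$ in the interior of $I$. Together with \eqref{eq:B}, this gives, for each generation $i_0\leq i<i_1$,
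\begin{equation}\label{eq:poincare}
\sum_I|I||\Delta_I|\lesssim a_i,\qquad\sum_IU(I)|\Delta_I|\lesssim a_i+\kappa\eps\lesssim\kappa a_i .
\end{equation}

\subsection{Quadratic tests}

Let $\psi(x):=\min(x,x^2)$ and $\cE_i:=\sum_{I\text{ in gen.\ }i}\psi(nU(I))\,\delta_I^2$. The next lemma needs no upper bound on $u$.

\begin{lemma}\label{lem:quad}
Given positive weights $w_i$ on finitely many generations, put
\[
\bar w:=\sum_iw_i,\qquad v:=\sum_iw_i^2\min(2^i,n^22^{-i}).
\]
For $n\geq2$, there is a test of level $1/20$ whose type II error is at most $e^{-D}$ whenever $\sum_iw_i\cE_i\geq C(\sqrt{Dv}+D\bar w)$.
\end{lemma}

\begin{proof}
Let $\nu_I$ be the number of observations in $I$. Put $\chi_I:=(\nu_{I_0}-\nu_{I_1})^2/\nu_I-1$ if $\nu_I\geq2$, and $\chi_I:=0$ otherwise. With the inner sums running over generation $i$, define
\[
T:=\sum_iw_i\sum_I\chi_I,\qquad V:=\sum_iw_i^2\sum_I1_{\{\nu_I\geq2\}},\qquad R_i:=\sum_I(\nu_I-1)_+\delta_I^2 .
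\]
Given the counts up to generation $i$, the variables $\chi_I$ of that generation are independent, and those with $\nu_I\geq2$ have the form in (F5). Under the null, $\EE T=0$ and $\Var T\leq2\EE V\leq2v$. We reject if $T>C'\sqrt v$ or $V>C'v$. This has level $1/20$ for a suitable constant $C'$.

We claim that, for a small absolute constant $s_0$ and $0<s\leq s_0$,
\begin{equation}\label{eq:mgf}
\EE[e^{-s\chi_I}\mid\nu_I]\leq\exp(-s\mu/2+2s^2),\qquad\mu:=(\nu_I-1)\delta_I^2,\quad\nu_I\geq2 .
\end{equation}
If $s\mu\leq1/4$, use $e^{-x}\leq1-x+x^2$ for $x\geq-1$. By (F5) the left side is at most $1-s\mu+s^2(\mu^2+4\mu+2)\leq1-s\mu/2+2s^2$. If $s\mu>1/4$, Hoeffding's inequality gives $\chi_I\geq9\mu/16-1$ outside an event of probability $e^{-\mu/32}$. The left side is then at most $e^s(e^{-9s\mu/16}+e^{-\mu/32})\leq e^{2s-9s\mu/16}\leq e^{-s\mu/2}$, since $s_0$ is small and $\mu>1/(4s)$.

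Let $R:=\sum_iw_iR_i$ and $s\leq s_0/\bar w$. Applying \eqref{eq:mgf} one generation at a time gives $\EE\exp(-sT+sR/2-2s^2V)\leq1$. By the Cauchy--Schwarz inequality,
\[
\PP(\text{accept})\leq\exp(C's\sqrt v+C's^2v)\,\bigl(\EE e^{-sR/2}\bigr)^{1/2}.
\]
If $\nu$ is binomial with parameters $n$ and $x/n$, and $0\leq t\leq1$, then $\EE e^{-t(\nu-1)_+}\leq e^{-ct\psi(x)}$. For $x\geq4$ this follows from $\EE e^{-t(\nu-1)}\leq e^{t-xt/2}$, and for $x<4$ from $\PP(\nu\geq2)\geq cx^2$. H\"older's inequality and (F2) now give
\[
\EE e^{-sR/2}\leq\prod_i\bigl(\EE e^{-s\bar wR_i/2}\bigr)^{w_i/\bar w}\leq\exp\Bigl(-cs\sum_iw_i\cE_i\Bigr).
\]
Taking $s=\min(\sqrt{D/v},\,s_0/\bar w)$ finishes the proof.
\end{proof}

Put $q_i:=\max(1,2^i/n)$. Since $x^2/\psi(nx)=\max(x/n,1/n^2)$, the Cauchy--Schwarz inequality and \eqref{eq:poincare} give $\Sigma_i^2\lesssim\kappa a_iq_i\cE_i/n$. Choose numbers $\pi_i>0$ on a set of generations in $[i_0,i_1)$, with $\sum_i\pi_i\lesssim1$. Put $y_i:=a_i/\pi_i$, and use Lemma~\ref{lem:quad} with $w_i=q_iy_i$ as a component test. Then $v=\sum_iy_i^22^i$ and $(\sum_i\Sigma_i)^2\lesssim(\kappa/n)\sum_iw_i\cE_i$. An undetected $f$ therefore satisfies
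\begin{equation}\label{eq:master}
\Bigl(\sum_i\Sigma_i\Bigr)^2\lesssim\frac\kappa n\Bigl[\sqrt D\Bigl(\sum_iy_i^22^i\Bigr)^{1/2}+D\sum_iy_i+\frac Dn\sum_iy_i2^i\Bigr].
\end{equation}
Suppose that all generations $i_0\leq i<i_1$ are used and that the bracket is $\lesssim\eps^2N$. Then \eqref{eq:signal} gives $\kappa\lesssim N/n$, which is impossible for $n\geq CN$. We check this in each case, using $n\geq N$ for the last term of the bracket.

\emph{Case $d=1$.} Take $\pi_i=2^{-(i-i_0)/4}$. The bracket is $\lesssim\sqrt{LD}+D+DL\eps^{-1/4}/n\lesssim\eps^2N$.

\emph{Case $d\geq3$.} Take $\pi_i=2^{-(i-i_0)/(4d)}+2^{-(i_1-i)/(4d)}$. Then $y_i\lesssim2^{-3(i-i_0)/(4d)}$ and $y_i\lesssim\eps2^{5(i_1-i)/(4d)}$. As $5/(4d)<1/2$, the first and third sums are dominated by the last generation. The bracket is
\[
\lesssim\sqrt D\,\eps(L/\eps)^{d/2}+D+(D/n)\,\eps(L/\eps)^d\lesssim\eps^2N .
\]

\emph{Case $d=2$, with $D\leq L^2/J$ or $J$ bounded.} Take $\pi_i=1/J$. The bracket is
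\[
\lesssim L\sqrt D\,J^{3/2}+DJ+DJL^2/(n\eps)\lesssim\eps^2N .
\]

\subsection{The plane: a cascade test}

It remains to treat $d=2$, $D>L^2/J$ and $J$ larger than a constant of our choice. Here $N=(D+L^2J)/\eps^2$. We replace $L$ by $\max(L,\sqrt{D/J})$ and then $D$ by $L^2J$, before making the constructions above. This only strengthens \eqref{eq:errors}, and it at most doubles $N$. So we assume
\[
D=L^2J,\qquad n\geq C_1L^2J/\eps^2 ,
\]
with $C_1$ large. In particular $n2^{-i}\gtrsim C_1J$ for $i\leq i_1$. No implicit constant below depends on $C_1$. Put $K_0:=\lfloor J^{1/3}\rfloor$, $i_2:=i_0+K_0$ and $p:=2^{-1/2}$, so that $h_{i+1}=ph_i$.

We can generate the sample, at the resolution of generation $i_1$, as follows. Each box $I$ has its own infinite sequence of independent signs with mean $\delta_I$, and the $k$th observation entering $I$ moves to the half indicated by the $k$th sign. For $I$ in generation $i<i_1$, let $\omega_I$ be the variable of (F5) computed from the first $m_i:=\lfloor n2^{-i}/2\rfloor$ signs. The $\omega_I$ are \emph{independent} under every $u$, and
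\[
\mu_I:=\EE\omega_I=(m_i-1)\delta_I^2\asymp nh_I^2\delta_I^2 .
\]
The variable $\omega_I$ is observed unless $\nu_I<m_i$, in which case we call $I$ \emph{starved}.

Let $K\in\{K_0,2K_0,4K_0,\dots\}$ with $K\leq i_1-i_0$, and let $i_2<j\leq i_1$. Put $b:=c_*/K$, where $c_*$ is a small absolute constant. Set $Z_I:=1$ in generation $j$. For generations $i$ with $\max(i_2,j-4K)\leq i<j$, define
\begin{equation}\label{eq:cascade}
Z_I:=(1+b\omega_I)(1-p+pZ_{I_0})(1-p+pZ_{I_1}).
\end{equation}
This is the average of $\prod(1+b\omega_{I'})$ over a random subtree in which each child is retained with probability $p$. It is increasing in every $\omega_{I'}$. We say that $I$ is \emph{flagged} for $(K,j)$ if $Z_I\geq1+1/40$, and \emph{visible} for $(K,j)$ if this has probability at least $1/2$ under $u$. Let $\cV$ be the set of boxes that are visible for some $(K,j)$.

\begin{lemma}\label{lem:cascade}
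\begin{enumerate}
\item[(i)] Under the null, $I$ is flagged with probability at most $J^{-16}$.
\item[(ii)] For any values of the parameters $\delta_{I'}$, if $\EE Z_{I'}\leq6/5$ for all $I'\subseteq I$, then $\Var Z_I\leq6b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply (F3) with $q=120$; Khintchine's inequality makes $C_q$ an absolute constant. Put $\gamma:=C_qb^2$. If $I$ lies in generation $j-k$, then $\|Z_I-1\|_q^2\leq\sigma_k$, where $\sigma_0=0$ and
\[
1+\sigma_{k+1}=(1+\gamma)(1+\sigma_k/2)^2 .
\]
Suppose that $36C_qc_*^2\leq1$, $k<4K$ and $\sigma_k\leq3\gamma k$. Then $\sigma_k^2/4\leq\gamma$ and $\sigma_k\leq1/3$, so $\sigma_{k+1}\leq\sigma_k+3\gamma$. Hence $\sigma_k\leq12\gamma K\leq1/K$ for $k\leq4K$. By Markov's inequality the probability is at most $(1600/K_0)^{60}\leq J^{-16}$ for large $J$.

(ii) Write $\zeta_I:=\EE Z_I-1\in[0,1/5]$ and $r_I:=\Var Z_I/(\EE Z_I)^2$. From \eqref{eq:cascade}, $\zeta_I\geq b\mu_I+p(\zeta_{I_0}+\zeta_{I_1})$. By independence, (F5) and the inequality $(1+\zeta)^2/(1+p\zeta)^2\leq1+\zeta$ on $[0,1/5]$,
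\[
\log(1+r_I)\leq b^2(2+4\mu_I)+\tfrac12\sum_{l=0,1}r_{I_l}(1+\zeta_{I_l}).
\]
Suppose that $r_{I_l}\leq\rho(1+5\zeta_{I_l})$ for both halves, with $b\leq\rho\leq2b$. Since $(1+5\zeta)(1+\zeta)\leq1+7\zeta$ and $7/2\leq5p$, the right side is at most
\[
2b^2+\rho(1+5\zeta_I)\leq\rho(1+2b)(1+5\zeta_I)\leq8b .
\]
Using $e^x-1\leq x(1+x)$ on $[0,1]$, we get $r_I\leq e^{10b}\rho\,(1+5\zeta_I)$. We start with $\rho=b$ in generation $j$. If $c_*\leq1/60$, then $e^{40bK}\leq2$, so the induction continues through $4K$ generations. Thus $r_I\leq4b$ and $\Var Z_I\leq6b$.
\end{proof}

The next lemma is the key step. A tree of the size of a curve can carry only a bounded total signal away from its top, summed over \emph{all} its generations, unless some of its boxes are visible.

\begin{lemma}\label{lem:tree}
Let $i_2\leq a<j\leq\min(a+4K,i_1)$. Let $\cS$ be a set of boxes of generations $a,\dots,j-1$ that contains the parent of each of its members of generation greater than $a$. Suppose that $\cS$ has at most $\ell/h_i$ members in each generation $i$. Then
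\[
\sum_{\substack{I\in\cS\setminus\cV\\ \text{gen.\ }\geq a+K}}h_I\mu_I\lesssim\ell+K\sum_{I\in\cV}h_I .
\]
Moreover, every box $I\notin\cV$ of generation $i_2\leq i<i_1$ has $\mu_I\lesssim K_0$.
\end{lemma}

\begin{proof}
Define $z_I$ from the finest generation upwards. Put $z_I:=0$ for $I\notin\cS$. For $I\in\cS$, compute
\[
(1+b\mu_I)(1+pz_{I_0})(1+pz_{I_1})-1 .
\]
If this number is less than $1/20$, let it be $z_I$. Otherwise call $I$ \emph{hot} and put $z_I:=0$.

We first show that a hot box $I$ is visible. Replace $\delta_{I'}$ by zero whenever $I'\notin\cS$ or $I'$ lies in a hot box strictly contained in $I$. Also reduce $|\delta_I|$, if necessary, until $b\mu_I=1/20$. By (F5), these changes make $Z_I$ stochastically smaller. After them, each $I'\subsetneq I$ has $\EE Z_{I'}$ equal to $1$ or to $1+z_{I'}$, and $1+1/20\leq\EE Z_I\leq(1+1/20)^3<6/5$. By Lemma~\ref{lem:cascade}(ii) and Chebyshev's inequality, $I$ is flagged with probability at least $1-9600b\geq1/2$. Taking $\cS=\{I\}$, $K=K_0$ and $j=i+1$ also proves the last assertion of the lemma.

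Now put $x_I:=\log(1+z_I)\in[0,1/20]$. The function $\log(1-p+pe^x)$ has value $0$ and slope $p$ at the origin, and its second derivative is bounded below on $[0,1]$. Hence, for $I\in\cS$ that is not hot,
\[
h_Ix_I\geq\tfrac b2h_I\mu_I+\sum_{l=0,1}h_{I_l}\bigl(x_{I_l}+cx_{I_l}^2\bigr).
\]
For hot $I$, the last sum is at most $h_I$. In generation $a+k$, let $\mathsf X_k$ be the sum of $h_Ix_I$, let $\mathsf E_k$ be the sum of $h_I\mu_I$ over the boxes of $\cS$ that are not hot, and let $\mathsf Y_k$ be the sum of $h_I$ over the hot boxes. We have $\mathsf X_k\leq\ell$ and $\mathsf X_{j-a}=0$. Summing over a generation and using the Cauchy--Schwarz inequality, we obtain
\[
\tfrac b2\mathsf E_k\leq\mathsf Y_k+\mathsf X_k-\mathsf X_{k+1}-c\,\mathsf X_{k+1}^2/\ell,\qquad0\leq k<j-a .
\]
Multiply by $k^2$ and sum by parts:
\[
\tfrac b2\sum_kk^2\mathsf E_k\leq16K^2\sum_k\mathsf Y_k+\sum_k\Bigl[(2k+1)\mathsf X_{k+1}-ck^2\mathsf X_{k+1}^2/\ell\Bigr].
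\]
Each bracket is $\lesssim\ell$: for $k=0$ because $\mathsf X_1\leq\ell$, and for $k\geq1$ by maximizing the quadratic. There are at most $4K$ brackets. Dividing by $bK^2=c_*K$ gives the result.
\end{proof}

\begin{lemma}\label{lem:count}
There is a test of level $1/20$ whose type II error is at most $e^{-D}$ whenever $\sum_{I\in\cV}h_I>LJ^{-4}$.
\end{lemma}

\begin{proof}
There are at most $J^3$ triples $(K,j,i)$ for large $J$. For each, let $p_0\leq J^{-16}$ be the null probability that a given box of generation $i$ is flagged, and put $H:=\lceil LJ^{-7}/h_i\rceil$. Since $i\geq i_0+K_0$,
\begin{equation}\label{eq:H}
H\geq L^2J^{-7}2^{K_0/2}\geq L^2J^2,\qquad H^2\geq L^2J^2\cdot2^ip_0 .
\end{equation}
Compute the flags with $0$ in place of each unobserved $\omega_I$. Reject if more than $L^2$ boxes of generations below $i_1$ are starved, or if for some triple the number of computed flags exceeds $2^ip_0+H/8$.

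A starved box affects at most one flag for each triple. So, unless we reject because of starvation, the computed and true numbers of flags differ by at most $L^2\leq H/16$. The true flags of one generation are independent.

Under the null, the expected number of starved boxes is at most $2^{i_1}\exp(-n2^{-i_1}/8)\lesssim L^2\eps^{cC_1-2}$. By Bernstein's inequality and \eqref{eq:H}, the true number of flags exceeds $2^ip_0+H/16$ with probability at most $e^{-cL^2J^2}$. The level is therefore at most $1/20$ for large $J$ and $C_1$.

If $\sum_{\cV}h_I>LJ^{-4}$, some triple has at least $H$ visible boxes. By monotonicity, every other box of that generation is flagged with probability at least $p_0$. The true count thus dominates a sum of independent Bernoulli variables with mean between $2^ip_0+H/4$ and $2^ip_0+H$. It is at most $2^ip_0+3H/16$ with probability at most $e^{-cL^2J^2}\leq e^{-D}$.
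\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:test}(a)]
We use Lemma~\ref{lem:count} and two quadratic tests as the remaining components. We show that an undetected $f$ satisfies
\begin{equation}\label{eq:goal}
\sum_{i=i_0}^{i_1-1}\Sigma_i\lesssim\sqrt{\kappa L^2J/n}.
\end{equation}
This contradicts \eqref{eq:signal} when $C_1$ is large.

\emph{Step 1: the first generations.} Apply \eqref{eq:master} to $i_0\leq i<i_2$, with $\pi_i=2^{-(i-i_0)/4}+1/K_0$. Then $\sum_iy_i\lesssim1$, $\sum_iy_i^22^i\leq K_0^3L^2$ and $2^i\leq n$. The bracket is $\lesssim L^2J$, so these generations obey the bound \eqref{eq:goal}.

\emph{Step 2: boxes of large mass.} Apply Lemma~\ref{lem:quad} with $w_i=h_i$ for $i_0\leq i<i_1$, so that $v\lesssim J$ and $\bar w\lesssim1/L$. As $u\geq1/4$, we have $\cE_i=\sum_InU(I)\delta_I^2\gtrsim\sum_I\mu_I$. Hence an undetected $f$ satisfies
\begin{equation}\label{eq:energy}
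\sum_Ih_I\mu_I\lesssim\sum_ih_i\cE_i\lesssim LJ ,
\end{equation}
where all generations in $[i_0,i_1)$ are included. By \eqref{eq:B}, the boxes of a given generation with $U(I)>2|I|$ have total $U$-mass at most $4\kappa\eps$. Their contribution to \eqref{eq:goal} is therefore at most
\[
\sum_i\Bigl(\frac{4\kappa\eps\,\cE_i}n\Bigr)^{1/2}\lesssim\Bigl(\frac{\kappa\eps}n\sum_i\frac1{h_i}\sum_ih_i\cE_i\Bigr)^{1/2}\lesssim\sqrt{\kappa L^2J/n}.
\]
All other boxes have $U(I)|\delta_I|\lesssim h_I\sqrt{\mu_I/n}$. It remains to prove that
\begin{equation}\label{eq:goal2}
\sum_{I\text{ in gen.\ }i_2,\dots,i_1-1}h_I|\Delta_I|\sqrt{\mu_I}\lesssim L\sqrt J .
\end{equation}
By \eqref{eq:energy} and the Cauchy--Schwarz inequality, any family of boxes with $\sum h_I|\Delta_I|\lesssim L$ obeys this bound. By Lemma~\ref{lem:count}, this disposes of the boxes in $\cV$.

\emph{Step 3: short curves.} The boundary of $B$ is a finite union of grid edges, with even degree at each vertex. Let $\Gamma$ range over its connected components, with lengths $\ell_\Gamma$, so that $\sum_\Gamma\ell_\Gamma\lesssim L$. Each $\Gamma$ meets $\lesssim1+\ell_\Gamma/h_i$ closed boxes of generation $i$. It is the boundary of a bounded set $B_\Gamma$ of area at most $\ell_\Gamma^2$, and $1_B=\sum_\Gamma1_{B_\Gamma}$ modulo $2$ almost everywhere. If $\Gamma$ misses $I$, then $1_{B_\Gamma}$ is constant on $I$. Consequently
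\[
h_I^2|\Delta_I|\leq\sum_{\Gamma:\ \Gamma\cap I\neq\emptyset}\ell_\Gamma^2 .
\]
The boxes that meet only components with $\ell_\Gamma<h_I$ thus satisfy
\[
\sum_Ih_I|\Delta_I|\lesssim\sum_\Gamma\ \sum_{i:\,h_i>\ell_\Gamma}\ell_\Gamma^2/h_i\lesssim L ,
\]
and they obey \eqref{eq:goal2}.

\emph{Step 4: long curves.} Let $a_\Gamma$ be the first generation $i\geq i_2$ with $h_i\leq\ell_\Gamma$. Each remaining box is outside $\cV$ and meets some $\Gamma$ in a generation $a_\Gamma+k$ with $k\geq0$. We bound $|\Delta_I|$ by $1$.

The boxes with $k<2K_0$ have $\sum h_I\lesssim LK_0$, and $\mu_I\lesssim K_0$ by Lemma~\ref{lem:tree}. They contribute $\lesssim LK_0^{3/2}\leq L\sqrt J$.

Otherwise $2K\leq k<4K$ for one of our values of $K$. Fix $K$, and group the components according to the least multiple $a$ of $K$ with $a\geq a_\Gamma$. Let $\ell_a$ be the total length of a group. The boxes in question have generations in $(a+K,a+4K)$. Apply Lemma~\ref{lem:tree} with $j=\min(a+4K,i_1)$ and with $\cS$ the boxes of generations $a,\dots,j-1$ that meet a component of the group. We may take $\ell=C\ell_a$. By the Cauchy--Schwarz inequality, the group contributes
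\[
\lesssim(K\ell_a)^{1/2}\bigl(\ell_a+KLJ^{-4}\bigr)^{1/2}\lesssim\sqrt K\,\bigl(\ell_a+LJ^{-3}\bigr).
\]
There are $\lesssim J$ groups, so their total is $\lesssim L\sqrt K$. The values of $K$ grow geometrically and are $\lesssim J$. Summing over them proves \eqref{eq:goal2}.
\end{proof}

\begin{remark}\label{rem:perimeter}
For densities $f,g\leq M$ on $\Omega$, Theorem~\ref{thm:test} remains true when the condition $\Lambda(f,g)\leq L$ is replaced by the condition that $A=\{f>g\}$ has perimeter at most $L$ in the interior of $\Omega$. For (a), only the choice of $B$ changes. Take $h\asymp\eps/L$ small enough, and let $B$ be the union of the cubes more than half filled by $A$. The relative isoperimetric inequality in each cube gives $\lambda_d(A\triangle B)\lesssim hL$. Applied to pairs of adjacent cubes, one in $B$ and one not, it gives $\Per(B)\lesssim L$. So \eqref{eq:B} holds. For (b), take $M\geq2$ and note that the examples of Section~\ref{sec:examples} have perimeter $\lesssim L$.
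\end{remark}

\subsection{Posterior distributions}

Let $X_1,X_2,\dots$ be independent with density $g$. Convergence in probability refers to their joint law.

\begin{theorem}\label{thm:post}
Let $N_n:=N(\eps_n,L_n,D_n)$, and consider priors $\Pi_n$ such that
\begin{equation}\label{eq:mass}
\Pi_n\bigl(\KL(g,f)\leq D_n/n\bigr)\geq e^{-D_n}.
\end{equation}
\begin{enumerate}
\item[(a)] Suppose that $g$ is bounded and supported on $\Omega$, or that $g$ is arbitrary and $\eps_n$ is constant. If $n/N_n\to\infty$, then $\Pi_n(\cF_g(\eps_n,L_n)\mid X_{1:n})\to0$ in probability.
\item[(b)] Suppose that $g=1_\Omega$, $\eps_n\leq\eps_0$, $L_n\geq L_0$ and $D_n\to\infty$. If $n/N_n\to0$, there are priors satisfying \eqref{eq:mass} for which $\Pi_n(\cF_g(\eps_n,L_n)\mid X_{1:n})\to1$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Split the sample into $s=\lfloor n/\lceil CN_n\rceil\rfloor\to\infty$ batches. Apply the test of Theorem~\ref{thm:test} to each, and reject if at least half of them do. The type I error is at most $e^{-s/8}$. The type II error is at most $2^se^{-sD_n/2}\leq e^{-sD_n/8}$ on a measurable set of densities containing $\cF_g(\eps_n,L_n)$.

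The denominator $R_n:=\int\prod_k(f/g)(X_k)\,\Pi_n(df)$ has $\EE R_n\leq1$. Jensen's inequality and \eqref{eq:mass} give $\EE(-\log R_n)\leq2D_n$. By (F4), $R_n\geq e^{-sD_n/16}$ except with probability $160/s$. By Fubini's theorem, the expected posterior mass is at most $e^{-s/8}+160/s+e^{-sD_n/16}\to0$.

(b) Take $\Pi^*$ from Proposition~\ref{prop:hide}, with $\alpha\to0$ slowly. Let $\Pi_n$ put mass $e^{-D_n}$ at $g$ and distribute the rest according to $\Pi^*$. With probability tending to one, the posterior mass of $g$ is at most $e^{-D_n/2}/(1-e^{-D_n})$.
\end{proof}

To read part (a) as a rate, let $g$ be bounded on $\Omega$ and write $D_n=n\eta_n^2$. Suppose that the posterior concentrates on $\{\Lambda\leq L_n\}$, as it does when the prior is supported there. It then contracts in total variation at the rate
\[
\eta_n+
\begin{cases}
(L_n\eta_n^2/n)^{1/4}, & d=1,\\[2pt]
\min\bigl\{(L_n^2\eta_n^2/n)^{1/4}(\log n)^{3/4},\ L_n(\log n/n)^{1/2}\bigr\}, & d=2,\\[2pt]
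(L_n^d\eta_n^2/n)^{1/(d+2)}, & d\geq3,
\end{cases}
\]
provided that this tends to zero. No entropy condition is involved. We turn to a single prior and to Schwartz's condition, namely $\Pi(\KL(g,f)<\eta)>0$ for all $\eta>0$.

\begin{theorem}\label{thm:schwartz}
\begin{enumerate}
\item[(a)] Let $g$ be any density on $\RR^d$ in the Kullback--Leibler support of $\Pi$. For all $\eps,C>0$,
\[
\Pi\bigl(d_{TV}(F,G)\geq\eps,\ \Lambda(f,g)\leq Cn^{1/d}\mid X_{1:n}\bigr)\to0\quad\text{in probability.}
\]
If moreover $\Pi(\Lambda(f,g)>L)\leq e^{-cL^d}$ for some $c>0$ and all large $L$, then the posterior is consistent in total variation, in probability.
\item[(b)] Let $g=1_\Omega$ and $L_n/n^{1/d}\to\infty$. There is a prior with $g$ in its Kullback--Leibler support such that $\Pi(\cF_g(\eps_0,L_n)\mid X_{1:n})\to1$ in probability along a subsequence. For every non-decreasing $w(L)=o(L^d)$, there is an inconsistent prior of this kind with $\Pi(\Lambda(f,g)>L)\leq e^{-w(L)}$ for all large $L$.
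\end{enumerate}
\end{theorem}

\begin{proof}
For fixed $\eps$ we have $N\asymp D+\sqrt{L^dD}$ in every dimension, with constants depending on $\eps$.

(a) Kullback--Leibler support gives \eqref{eq:mass} for some $D_n=o(n)$, so Theorem~\ref{thm:post}(a) applies. Under the tail condition, the set $\{\Lambda>n^{1/d}\}$ contributes at most $e^{-cn}$ in expectation to $R_n$. By (F4), $R_n\geq e^{-cn/2}$ with probability tending to one. So this set also has vanishing posterior mass.

(b) Choose $D_n=o(n)$ with $D_n\to\infty$ and $n/\sqrt{L_n^dD_n}\to0$. If $w$ is given, first choose $L_n$ with $L_n^d/n\to\infty$ so slowly that $w(L_n)=o(n)$, and require also $D_n\geq w(L_n)+1$. Let $f_k:=1+2^{-k}\mathsf s$, where $\mathsf s=\pm1$ on the two halves of $\Omega$. These densities have bounded passing area, and $\KL(g,f_k)\to0$.

We choose $0=n_0<n_1<\cdots$ inductively. Let $\Pi_k^*$ be given by Proposition~\ref{prop:hide} for the parameters $(n_k,\eps_0,L_{n_k},D_{n_k})$ and $\alpha=1/(k+1)$. Let $\Pi$ be the normalization of
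\[
\sum_{k\geq1}\bigl(e^{-n_{k-1}}\delta_{f_k}+e^{-D_{n_k}}\Pi_k^*\bigr).
\]
At sample size $n_k$, the term $\Pi_k^*$ contributes at least $e^{-3D_{n_k}/2}$ to the unnormalized denominator, with probability at least $1-1/(k+1)$.

The densities $f_1,\dots,f_k$ and the priors $\Pi_l^*$, $l<k$, lie in a class $\cF_g(\eps',L')$ that does not depend on $n_k$. Use the majority test from the previous proof, with $D=2$. It shows that these terms contribute at most $e^{-c_kn}$ at sample size $n$, for some $c_k>0$, with probability tending to one. Take $n_k$ so large that this probability is at least $1-1/k$, and that $c_kn_k\geq4D_{n_k}$, $D_{n_k}\geq n_{k-1}+1$ and, for $k\geq2$, $D_{n_k}\geq D_{n_{k-1}}+1$.

The later terms have total weight at most $4e^{-n_k}$. By Markov's inequality, they contribute at most $e^{-n_k/2}$ with probability tending to one. Since $D_n=o(n)$, the term $\Pi_k^*$ dominates, which proves the first claim. For the second, take $L$ large and let $k$ be the first index with $L_{n_k}>L$. Then $\Pi(\Lambda>L)\leq2e^{-D_{n_k}}\leq e^{-w(L)}$.
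\end{proof}

\section{Least favourable examples}\label{sec:examples}

We now prove Proposition~\ref{prop:hide}. Here $g=1_\Omega$, and $c_\alpha$ denotes positive constants depending on $\alpha$ and $d$.

The single alternative $f=1+2\eps\mathsf s$ has $d_{TV}(F,G)=\eps$, bounded passing area and $\KL(g,f)\leq4\eps^2$. By (F4), it proves the proposition when $n\leq c_\alpha D/\eps^2$. For the other term of $N$, we repeat a random pattern in many cells.

\begin{lemma}\label{lem:cells}
Let $\theta$ be a random function on $\Omega$ with $\int\theta=0$, $|\theta|\leq1$ and $\|\theta\|_1\geq4\eps$. Divide $\Omega$ into $m=k^d$ equal cubes. Consider the densities that equal, in each cube, either $1$ or $1$ plus a realization of $\theta$ transported to that cube. Suppose that all of them have $\Lambda\leq L$. With $\theta'$ an independent copy of $\theta$, put
\[
\chi:=\EE\exp\Bigl(\frac nm\int\theta\theta'\Bigr)-1 .
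\]
If $\chi\leq c_\alpha\min(1,D/m)$, then the conclusion of Proposition~\ref{prop:hide} holds.
\end{lemma}

\begin{proof}
Independently in each cube, use a copy of $\theta$ with probability $1-\tau$ and no perturbation with probability $\tau$. The likelihood ratio of this mixture is
\[
R_0=\prod_Q\bigl(1+(1-\tau)(R_Q-1)\bigr),\qquad R_Q:=\EE_\theta\prod_{X_l\in Q}\bigl(1+\theta_Q(X_l)\bigr),
\]
where $\theta_Q$ is $\theta$ transported to the cube $Q$. Under $G^n$, $R_Q$ has mean $1$ and second moment $\EE(1+m^{-1}\int\theta\theta')^n\leq1+\chi$. Since $-\log(1+x)\leq-x+x^2/\tau$ for $x\geq\tau-1$, we have $\EE(-\log R_0)\leq m\chi/\tau$.

Let $\Pi^*$ be the mixture conditioned on perturbing at least half of the cubes. It is supported on $\cF_g(\eps,L)$. Its likelihood ratio satisfies $R\geq R_0-R_1$, where $R_1$ is the contribution of the excluded event and $\EE R_1\leq(4\tau)^{m/2}$. Put $x:=\min(D,2m)/4\geq1/2$. Then
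\[
\PP(R_1>e^{-x}/3)\leq3(4e\tau)^{m/2},\qquad\PP(R_0<e^{-x})\leq\frac{5m\chi}{\tau x}.
\]
Choosing first $\tau$ and then $c_\alpha$ small makes both bounds at most $\alpha/2$. Outside these events, $R\geq\frac23e^{-x}\geq e^{-2x}\geq e^{-D/2}$.
\end{proof}

\subsection{Steps on the line and islands in space}

For $d=1$, take $\theta=\pm4\eps\mathsf s$ with a fair random sign, and $m=\lfloor L/2\rfloor$. Then $\Lambda\leq2m\leq L$ and $\chi=\cosh(16n\eps^2/m)-1$. Lemma~\ref{lem:cells} applies when $n\eps^2\leq c_\alpha\min(m,\sqrt{mD})$. This suffices, because $D+\min(m,\sqrt{mD})\asymp D+\sqrt{mD}$.

For $d\geq3$, let $r:=\lfloor(4\eps)^{-1/d}\rfloor$. Divide $\Omega$ into $r^d$ equal cubes and choose one uniformly. Let $\theta$ be $\pm\mathsf s$ transported to that cube, with a fair random sign, and zero elsewhere. Then $4\eps\leq\|\theta\|_1=r^{-d}\lesssim\eps$. Take $k=\lfloor cL/(\eps r)\rfloor$ with $c$ small, which is at least $1$ for $L\geq L_0$. The perturbed islands have side $h:=1/(kr)\asymp\eps/L$, and $m\asymp\eps h^{-d}$.

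Let $A$ be the closure of $\{f>1\}$. For $t\leq d_{TV}(F,G)/L\leq h$, we have $\lambda_d(A^t\setminus A)\leq Cmh^{d-1}t\leq Lt$ if $c$ is small enough. So $\Lambda\leq L$. Also
\[
\chi=r^{-d}\bigl(\cosh(nh^d)-1\bigr).
\]
Lemma~\ref{lem:cells} applies when $n\leq c_\alpha\min(h^{-d},\sqrt D\,h^{-d/2}/\eps)$. The second entry of the minimum is the geometric mean of the first and of $D/\eps^2$. Together with the single alternative, this covers all $n\leq c_\alpha N$.

\subsection{A hidden curve in the plane}

Assume that $J\geq7$. Let $W$ be white noise on $\RR\times(0,\infty)$, and define
\[
\xi(x):=\frac1{\sqrt J}\int_{\eps/8}^1\int_\RR1_{\{|x-z|<r\}}\frac{W(dz,dr)}r,\qquad Y(x):=\int_0^x\xi .
\]
The Gaussian process $\xi$ has a continuous version, and its variance is $2\log(8/\eps)/J\leq3$. So the graph of $Y$ over $[0,1]$ has bounded expected length, although its slope fluctuates on order $J$ dyadic scales. For a finite signed measure $\nu$,
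\begin{equation}\label{eq:var}
\Var\Bigl(\int\xi\,d\nu\Bigr)=\frac1J\int_{\eps/8}^1\int_\RR\nu\bigl((z-r,z+r)\bigr)^2\,dz\,\frac{dr}{r^2}.
\end{equation}
With $\rho:=1-\eps$, consider the conjugate Poisson kernel
\[
\mathsf H(y):=2\sum_{l\geq1}\rho^l\sin(2\pi ly)=\frac{2\rho\sin(2\pi y)}{1-2\rho\cos(2\pi y)+\rho^2}.
\]
It has the sign of $\sin(2\pi y)$, and it satisfies $|\mathsf H|\leq1/\eps$ and $\int_0^1|\mathsf H|=\frac2\pi\log\frac{1+\rho}{1-\rho}\geq2J/\pi$. Its autocorrelation is
\[
\int_0^1\mathsf H(y)\mathsf H(y-t)\,dy=\mathsf P(t)-1,
\]
where $\mathsf P$ is the Poisson kernel with parameter $\rho^2$. Let $V$ be uniform on $[0,1]$ and independent of $Y$. Condition $Y$ on the event $\int_0^1|\xi|\leq4$, which has probability at least $1/2$, and put
\[
\theta(x,y):=\eta\,\mathsf H\bigl(y-Y(x)-V\bigr),\qquad\eta:=\frac{4\eps}{\int_0^1|\mathsf H|}\leq\frac{2\pi\eps}J .
\]
Then $\int\theta=0$, $\|\theta\|_1=4\eps$ and $|\theta|\leq2\pi/J\leq1$.

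The function $\theta$ changes sign along two graphs, wrapped modulo $1$, each of length at most $5$. For the densities of Lemma~\ref{lem:cells}, the copies of these graphs and the cell boundaries form a connected set of length $\lesssim k$. It contains the boundary of $\{f>1\}$, and its $t$-enlargement has area $\lesssim kt$ for $t\leq1$. So $\Lambda\leq L$ if $k=\lfloor cL\rfloor$, and then $m\asymp L^2$.

The overlap of two copies is $\int\theta\theta'=\eta^2(T-1)$, where
\[
T:=\int_0^1\mathsf P\bigl(V-V'+Y(x)-Y'(x)\bigr)\,dx
\]
and $(V',Y')$ is an independent copy of $(V,Y)$. This is a smoothed local time. Because $V-V'$ is uniform modulo $1$, we have $\EE[T\mid Y,Y']=1$.

\begin{lemma}\label{lem:local}
Without the conditioning on $Y$ and $Y'$, $\EE T^l\leq l!\,C^lJ^{l-1}$ for all $l\geq1$.
\end{lemma}

\begin{proof}
Write $\|\cdot\|$ for the distance to the nearest integer. We have
\[
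\mathsf P(t)\lesssim\frac\eps{\eps^2+\|t\|^2}\lesssim\sum_{j\geq0}2^{-j}\,\frac{1_{\{\|t\|\leq2^j\eps\}}}{2^j\eps}.
\]
By Minkowski's inequality it is enough to prove the bound, uniformly in $v\geq\eps$, for
\[
T_v:=\frac1v\int_0^11_{\{\|V+\sqrt2Y(x)\|\leq v\}}\,dx .
\]
Fix $0<x_1<\dots<x_l<1$ with distinct gap lengths $\ell_i:=x_{i+1}-x_i$, and put $Y_i:=Y(x_{i+1})-Y(x_i)$. Arrange the gaps in a binary tree: the longest gap is the root, and the gaps to its left and to its right form the two subtrees, recursively. Let $\bar\ell_i$ be the length of the parent of gap $i$, with $\bar\ell_i=1$ at the root. The nearest longer gap on either side of gap $i$, when there is one, has length at least $\bar\ell_i$. We claim that, if $\ell_i\geq\eps$,
\begin{equation}\label{eq:lnd}
\Var\bigl(Y_i\mid Y_{i'}:\ell_{i'}>\ell_i\bigr)\gtrsim s_i^2:=\frac{\ell_i^2}J\Bigl(1+\log\frac{\bar\ell_i}{\ell_i}\Bigr).
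\end{equation}

The conditional variance is $\ell_i^2$ times the value of \eqref{eq:var} at some $\nu$. This $\nu$ is the uniform probability on gap $i$ minus multiples of Lebesgue measure on the longer gaps. Write $[x,x+\ell]$ for gap $i$, and $\Phi_r(z):=\nu((z-r,z+r))$.

For $\eps/8\leq r\leq\ell/4$, the windows inside the gap give $\int\Phi_r^2\geq2r^2/\ell$. These values of $r$ contribute at least $1/4$ to the double integral in \eqref{eq:var}.

Next let $\ell\leq r\leq\bar\ell_i/3$, and consider $z\in[x-2r,x+\ell+2r]$. The window then meets at most one longer gap on each side, and it does not reach past the far end of either. As $z$ increases, the contribution of the left gap to $\Phi_r(z)$ is non-increasing in absolute value, and that of the right gap is non-decreasing. Take
\[
z_-\in[x-2r,\,x-r],\qquad z_0\in[x+\ell-r,\,x+\ell],\qquad z_+\in[x+\ell+r,\,x+\ell+2r].
\]
The window at $z_-$ receives mass only from the left gap, the window at $z_+$ only from the right gap, and the window at $z_0$ contains gap $i$ up to its endpoints. Hence $1\leq|\Phi_r(z_-)|+|\Phi_r(z_0)|+|\Phi_r(z_+)|$. Averaging over the three disjoint intervals gives $\int\Phi_r^2\geq r/3$. These values of $r$ contribute at least $\frac13\log_+(\bar\ell_i/(3\ell))$, which proves \eqref{eq:lnd}.

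If $\|V+\sqrt2Y(x_i)\|\leq v$ for all $i$, then $\|\sqrt2Y_i\|\leq2v$ for every gap. Given $Y$, the condition at $x_1$ has probability at most $2v$. Now reveal the increments over the gaps of length at least $\eps$, from the longest to the shortest. By \eqref{eq:lnd} and $s_i\lesssim1$, each satisfies its condition with conditional probability at most $Cv/s_i$. For the other gaps use $1\leq v/\eps$. We obtain
\[
\EE T_v^l\leq l!\,C^l\int_{x_1<\dots<x_l}\prod_{i=1}^{l-1}\Bigl(\frac{1_{\{\ell_i<\eps\}}}\eps+\frac{1_{\{\ell_i\geq\eps\}}}{s_i}\Bigr)\,dx .
\]
For any fixed $\bar\ell_i\leq1$, the integral of the $i$th factor over $0<\ell_i<\bar\ell_i$ is at most $1+2\sqrt{J(1+J)}\lesssim J$. There are at most $4^{l-1}$ binary trees with $l-1$ vertices. For each of them, integrate out the gap lengths starting from the leaves, and then integrate over $x_1$. This gives the bound.
\end{proof}

Put $\beta:=n\eta^2/m\lesssim n\eps^2/(L^2J^2)$. The function $e^x-1-x$ is non-negative, so removing the conditioning costs a factor of at most $4$ in its expectation. If $\beta J$ is less than a small constant, Lemma~\ref{lem:local} gives
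\[
\chi=\EE\bigl[e^{\beta(T-1)}-1-\beta(T-1)\bigr]\leq4\sum_{l\geq2}\frac{\beta^l}{l!}\bigl(1+\EE T^l\bigr)\lesssim\beta^2J ,
\]
where the last expectations are unconditional. Thus Lemma~\ref{lem:cells} applies when $\beta J\leq c_\alpha$ and $L^2\beta^2J\leq c_\alpha D$. Both conditions hold, with a smaller constant $c_\alpha$, when
\[
n\eps^2\leq c_\alpha\min\bigl\{L^2J,\ L\sqrt D\,J^{3/2}\bigr\}.
\]
This completes the proof of Proposition~\ref{prop:hide}, and with it the proofs of Theorems~\ref{thm:test}--\ref{thm:schwartz}.

\section{Conclusion}\label{sec:conclusion}

The area of the passing sets controls the statistical cost of separating two densities in total variation, without any smoothness. At the uniform density this cost is given, up to constants, by \eqref{eq:N}. The same formula describes the worst behaviour of a posterior with given prior mass. Under Schwartz's condition alone, it identifies $n^{1/d}$ as the order of oscillation that an inconsistent posterior must exceed.

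Two questions remain. Our lower bounds are proved at the uniform density, and the optimal rate at a strongly non-uniform or heavy-tailed $g$ presumably involves an area weighted by $g$. Also, our tests use knowledge of $\eps$ and $L$, and we have not determined the price of adapting to them.

\end{document}
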